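\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\texttt{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{No APTAS for 2-Dimensional Vector Bin Packing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector Bin Packing asks for a partition of a list of vectors from $[0,1]^d$ into as few bins as possible, with load at most 1 in every coordinate of every bin.
Repairing an argument of Woeginger \cite{Woe97}, Ray \cite{Ray24} proved that, unless P=NP, the problem has no APTAS for $d\geq 2$, and no polynomial-time algorithm with asymptotic approximation ratio better than $\frac{600}{599}$ for $d=2$.
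We give a shorter proof, which also raises the constant to $\frac{261}{260}$.
It starts from the known hardness of Vertex Cover in 4-regular graphs.
Each vertex and each edge becomes a vector near $(\frac15,\frac15)$.
A graph with $m$ edges and vertex cover number $\tau$ then needs exactly $\lceil (m+\tau)/4\rceil$ bins, and the only arithmetic fact used is the uniqueness of finite ternary expansions.

The same argument strengthens the other two results of \cite{Ray24}.
Unless P=NP, for $d\geq2$ no polynomial-time algorithm has asymptotic ratio better than $\frac{364}{363}$ for Vector Bin Covering, or better than $1+\frac{\delta}{104}$ for packing vectors whose coordinates are all at most a fixed $\delta\in(0,\frac14]$.
\end{abstract}

\section{Introduction}
An instance of $d$-Dimensional Vector Bin Packing is a finite list of items, each of which has a rational vector in $[0,1]^d$, written in binary.
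A set of items \emph{fits} in a bin if its vectors sum to at most 1 in every coordinate.
The task is to split the items into as few such sets as possible.
For $d=1$ this is classical Bin Packing.

Vector Bin Covering has the same input.
There a set of items \emph{covers} a bin if its vectors sum to at least 1 in every coordinate, and the task is to find as many disjoint such sets as possible.
We also consider packing \emph{$\delta$-skewed} items, that is, items in which at most one coordinate exceeds $\delta$.

All our lower bounds are asymptotic.
An algorithm has \emph{asymptotic ratio better than $R$} if, for some $\rho<R$, its solution is within a factor $\rho$ of the optimum value $\opt$ whenever $\opt$ is large enough.
For example, this holds for a packing algorithm that uses $\rho'\cdot\opt+o(\opt)$ bins with $\rho'<R$.
An asymptotic polynomial-time approximation scheme (APTAS) provides such a polynomial-time algorithm for every $R>1$.

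\subsection{Related Works}
Fernandez de la Vega and Lueker \cite{FL81} gave an APTAS for $d=1$.
For $d=2$, Kulik, Mnich, and Shachnai \cite{KMS22} achieve asymptotic ratio $\frac43+\epsilon$.
Sandeep \cite{San21} proved an $\Omega(\log d)$ hardness factor, which applies once $d$ is a large enough constant.

Woeginger \cite{Woe97} proposed a reduction from Maximum 3-Dimensional Matching (MAX-3-DM) to rule out an APTAS for $d=2$.
Chleb\'ik and Chleb\'ikov\'a \cite{CC06b} derived the explicit bound $\frac{391}{390}$ from it.
The reduction contains an error, pointed out by Chen, Bansal, Chakraborty, and von der Br\"uggen \cite{CBCB18} and by Ray \cite{Ray24}.
Chen et al.\ indicate a repair based on their reduction for a restricted vector packing problem.
Ray gives a different repair, using dummy vectors and ideas from \cite{BCKS06,CC09}, and obtains $\frac{600}{599}$.
He also proves the bound $\frac{998}{997}$ for Vector Bin Covering, and excludes a $(1+\epsilon)$-approximation for $\delta$-skewed items when $\epsilon<\frac1{2500}$ and $\delta>20\sqrt\epsilon$.
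These reductions are the closest to ours, and Section~\ref{sec:earlier} compares them with it.

Reductions from Vertex Cover have recently been used to prove additive lower bounds for one-dimensional Bin Packing \cite{OAI26,DA26}.
Those constructions are much more involved, and we do not use them.

\subsection{Our Results}
Section~\ref{sec:main} proves Ray's main theorem with $\frac{261}{260}$ in place of $\frac{600}{599}$.
The proof consists of one observation describing the feasible bins and one count giving the optimum exactly.
Sections~\ref{sec:skewed} and~\ref{sec:cover} apply the argument to skewed items and to covering.
The main result does not depend on them.

Several ingredients are borrowed.
From Woeginger \cite{Woe97} we take the use of two opposed coordinates to force an equation, the use of one item to complete each intended bin, and the plan of counting the bins that hold one more item than the others.
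Writing a set as a sum of powers goes back to Karp's reduction from Exact Cover to Knapsack \cite{Kar72}.
Placing all sizes near a unit fraction is familiar from 3-Partition \cite{GJ79}.
Lee, Schmidt, and Wright \cite{LSW17} used Vertex Cover in 4-regular graphs to simplify a hardness proof for $k$-means.
Our contribution is a combination of these that needs neither the 4-Partition encoding of \cite{Woe97,Ray24} nor dummy vectors.

\subsection{Preliminaries}
For a graph $G$ with $n$ vertices, let $\tau=\tau(G)$ be the smallest size of a vertex cover.
Independent sets are the complements of vertex covers, so the largest independent set has size $n-\tau$.
Our three theorems use only one outside result, due to Chleb\'ik and Chleb\'ikov\'a.

\begin{theorem}[\cite{CC06}]
\label{thm:vc}
There are constants $\alpha\geq\frac12$ and $\beta\geq\frac{53}{52}\alpha$ for which it is NP-hard, given a 4-regular graph $G$ with $n$ vertices, to distinguish $\tau(G)\leq\alpha n$ from $\tau(G)\geq\beta n$.
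\end{theorem}

This gap is established in the proof of Theorem~17 of \cite{CC06}.
It is recorded in \cite[Theorem~2]{LSW17} with $\alpha=\frac{2\mu+8}{4\mu+12}$ and $\beta=\frac{2\mu+9}{4\mu+12}$ for a positive constant $\mu\leq21.7$, so that $\frac\beta\alpha\geq\frac{52.4}{51.4}>\frac{53}{52}$.
It takes the place of the MAX-3-DM gap quoted by Ray, which also originates in \cite{CC06}.
Our argument beats $\frac{600}{599}$ from that gap as well, as we check at the end of Section~\ref{sec:skewed}.

\section{The Main Result}
\label{sec:main}
Let $G=(V,E)$ be a 4-regular graph with $n$ vertices and edges $e_1,\dots,e_m$, where $m=2n$.
The items are the vertices and the edges of $G$.
Give them the weights
\[
	w(e_i)=3^{-i},\qquad w(v)=-\sum_{e\ni v}w(e),
\]
and give the item $a\in V\cup E$ the vector
\[
	\mathbf a=\left(\frac15+\frac{w(a)}{30},\ \frac15-\frac{w(a)}{30}\right).
\]
These numbers have $O(n)$ bits, so the construction takes polynomial time.
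Since $|w(a)|<1$, every coordinate lies strictly between $\frac16$ and $\frac14$.
The \emph{star} of a vertex consists of that vertex and its four edges.

\begin{observation}
\label{obs:bins}
Any four items fit in a bin, and no six do.
Five items fit if and only if they form a star.
\end{observation}
\begin{proof}
The first sentence follows from the bounds on the coordinates.
The vectors of a set $S$ of five items, with total weight $w(S)$, sum to $\bigl(1+\frac{w(S)}{30},1-\frac{w(S)}{30}\bigr)$.
So $S$ fits if and only if $w(S)=0$.

Every star has weight zero.
Conversely, suppose that $w(S)=0$, and let $c_i\in\{0,1,2\}$ be the number of endpoints of $e_i$ in $S$.
Then
\[
	\sum_{i:\,e_i\in S}3^{-i}=\sum_{i=1}^m c_i3^{-i}.
\]
Both sides are finite ternary expansions, so their digits agree.
Thus every edge with an endpoint in $S$ belongs to $S$.
As edges have positive weight, $S$ contains a vertex.
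It therefore contains the star of this vertex, which accounts for all five items.
\end{proof}

\begin{lemma}
\label{lem:main}
The minimum number of bins is $\lceil(m+\tau)/4\rceil$.
\end{lemma}
\begin{proof}
The stars of two distinct vertices are disjoint exactly when the vertices are non-adjacent.
So the largest number of disjoint stars is $s=n-\tau$.
By Observation~\ref{obs:bins}, a packing into $b$ bins holds at most $4b+s$ items, whence $4b\geq n+m-s=m+\tau$.
On the other hand, packing $s$ disjoint stars, and then the remaining items four at a time, uses $s+\lceil(n+m-5s)/4\rceil=\lceil(m+\tau)/4\rceil$ bins.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\geq2$.
Unless P=NP, no polynomial-time algorithm for $d$-Dimensional Vector Bin Packing has asymptotic ratio better than $\frac{261}{260}$, and in particular there is no APTAS.
\end{theorem}
\begin{proof}
Repeating a coordinate does not change which sets fit, so we may take $d=2$.
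The constants of Theorem~\ref{thm:vc} satisfy $2+\alpha\leq5\alpha$, and hence
\[
	\frac{2+\beta}{2+\alpha}=1+\frac{\beta-\alpha}{2+\alpha}\geq1+\frac{\alpha/52}{5\alpha}=\frac{261}{260}.
\]
Suppose that an algorithm is within a factor $\rho<\frac{261}{260}$ of $\opt$ whenever $\opt$ is large, and run it on the instance above.
By Lemma~\ref{lem:main} we have $\opt=\lceil(2n+\tau)/4\rceil\geq n/2$, so the guarantee applies for large $n$.
If $\tau\leq\alpha n$, the algorithm uses at most $\rho(2+\alpha)n/4+\rho$ bins.
If $\tau\geq\beta n$, it uses at least $(2+\beta)n/4$ bins.
Since $\rho(2+\alpha)<2+\beta$, this distinguishes the two cases once $n$ exceeds a constant, and smaller graphs can be solved by exhaustive search.
Theorem~\ref{thm:vc} now gives P=NP.
\end{proof}

\section{The Earlier Proofs}
\label{sec:earlier}
This section explains which steps have been removed.
Both \cite{Woe97} and \cite{Ray24} pass from MAX-3-DM to a 4-Partition encoding.
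For a large integer $r$, the elements $x_i,y_j,z_k$ and the tuple $(x_i,y_j,z_k)$ become
\[
	ir+1,\qquad jr^2+2,\qquad kr^3+4,\qquad r^4-kr^3-jr^2-ir+8.
\]
One must show that four of these integers sum to $B=r^4+15$ only when they come from a tuple and its elements.
A case analysis of the tags $1,2,4,8$ modulo $r$ yields one integer of each kind.
Congruences modulo $r^2$, $r^3$, and $r^4$ then match the indices.

An integer $a'$ is next mapped to $\bigl(\frac15+\frac{a'}{5B},\frac3{10}-\frac{a'}{5B}\bigr)$.
Woeginger's count requires any three vectors to fit in a bin.
This fails, because the first coordinate of a tuple vector is close to $\frac25$.
Ray keeps these vectors and adds dummy vectors, whose number depends on the threshold in the gap problem.
His analysis then distinguishes three kinds of bins.
Chen et al.\ instead restore Woeginger's lemma relating 3-dimensional matchings to packings.
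In the appendix of \cite{CBCB18} they note that this can be done by taking their instance of dominated vector packing, deleting its dummy vectors, and scaling one coordinate by $\frac43$.

In Section~\ref{sec:main} each edge has a digit of its own.
One comparison of digits therefore replaces the tags, the three classes of elements, and the chain of congruences.
Moreover, the target sum is zero, so the weights can be scaled down freely without changing which sets reach it.
The property that failed in \cite{Woe97}, that leftover items can be grouped arbitrarily, is then immediate, and no repair is needed.

\section{Packing skewed items}
\label{sec:skewed}
To make the items smaller we increase the degree.
Let $H$ be a multigraph that may also have \emph{half-edges}, which are edges with a single endpoint.
Suppose that $H$ has $n$ vertices and $m$ edges (half-edges included), and that each vertex lies on exactly $k$ edges.
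Let $\tau$ be the smallest number of vertices meeting every edge that has two endpoints.
Define the items, weights, and stars as in Section~\ref{sec:main}, and set
\[
	\mathbf a=\left(\frac1{k+1}+\frac{w(a)}{(k+1)(k+2)},\ \frac1{k+1}-\frac{w(a)}{(k+1)(k+2)}\right).
\]

\begin{lemma}
\label{lem:general}
All coordinates lie strictly between $\frac1{k+2}$ and $\frac1k$, and the minimum number of bins is $\lceil(m+\tau)/k\rceil$.
\end{lemma}
\begin{proof}
The bounds follow from $|w(a)|<1$.
So any $k$ items fit, and no $k+2$ do.
A set of $k+1$ items fits if and only if its weight is zero.
Each edge still has at most two endpoints, so the digit comparison in Observation~\ref{obs:bins} shows that these sets are exactly the stars.
The largest number of disjoint stars is again $s=n-\tau$.
Hence a packing into $b$ bins satisfies $n+m\leq kb+s$, that is, $kb\geq m+\tau$.
Packing $s$ disjoint stars, and the other items $k$ at a time, uses $s+\lceil(n+m-(k+1)s)/k\rceil=\lceil(m+\tau)/k\rceil$ bins.
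\end{proof}

\begin{theorem}
\label{thm:skewed}
Fix $d\geq2$ and $\delta\in(0,\frac14]$.
Unless P=NP, no polynomial-time algorithm for $d$-Dimensional Vector Bin Packing has asymptotic ratio better than $1+\frac\delta{104}$, even on instances in which every coordinate is at most $\delta$.
\end{theorem}
\begin{proof}
Let $k=\lceil1/\delta\rceil\geq4$, and attach $k-4$ half-edges to each vertex of a 4-regular graph.
This leaves $\tau$ unchanged and gives $m=(k-2)n$.
By Lemma~\ref{lem:general}, all coordinates are below $\delta$ and $\opt=\lceil((k-2)n+\tau)/k\rceil$.
As in the proof of Theorem~\ref{thm:main}, this excludes every asymptotic ratio better than
\[
	\frac{k-2+\beta}{k-2+\alpha}\geq1+\frac{\alpha/52}{(2k-3)\alpha}>1+\frac\delta{104},
\]
where we used $\alpha\geq\frac12$ and $2k-3<2/\delta$.
\end{proof}

Such items are $\delta$-skewed.
If $0<\epsilon<\frac1{2500}$ and $\delta>20\sqrt\epsilon$, then $\epsilon<\frac1{104}\min\{\delta,\frac14\}$.
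So Theorem~\ref{thm:skewed} implies the result on skewed items in \cite{Ray24}.

Lemma~\ref{lem:general} also lets us start from the hardness result that Ray uses \cite{CC09}.
That result concerns MAX-3-DM instances with $3q$ elements, each lying in exactly two of the $2q$ tuples.
It says that it is NP-hard to distinguish a maximum matching size $\nu\geq0.979338843\,q$ from $\nu\leq0.9690082645\,q$.
View the tuples as vertices and the elements as edges.
Then $k=3$, $m=3q$, and $\tau=2q-\nu$, so $\opt=\lceil(5q-\nu)/3\rceil$.
The resulting gap is $\frac{5-0.9690082645}{5-0.979338843}>\frac{391}{390}$, which confirms the bound claimed in \cite{CC06b}.

\section{No APTAS for Vector Bin Covering}
\label{sec:cover}
For covering we use the instance of Section~\ref{sec:main} without any change.

\begin{lemma}
\label{lem:cover}
The maximum number of bins that can be covered is $\lfloor(4n-\tau)/6\rfloor$.
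\end{lemma}
\begin{proof}
By the bounds on the coordinates, any six items cover a bin, and no four do.
Five items cover a bin if and only if their weight is zero, which by the proof of Observation~\ref{obs:bins} means that they form a star.
There are $3n$ items, and the largest number of disjoint stars is $s=n-\tau$.
So covering $b$ bins requires $6b-s\leq3n$, that is, $6b\leq4n-\tau$.
Taking $s$ disjoint stars, and the other items six at a time, covers $s+\lfloor(3n-5s)/6\rfloor=\lfloor(4n-\tau)/6\rfloor$ bins.
\end{proof}

\begin{theorem}
Let $d\geq2$.
Unless P=NP, no polynomial-time algorithm for $d$-Dimensional Vector Bin Covering has asymptotic ratio better than $\frac{364}{363}$, and in particular there is no APTAS.
\end{theorem}
\begin{proof}
Again we may take $d=2$.
Since $4-\alpha\leq7\alpha$,
\[
	\frac{4-\beta}{4-\alpha}\leq1-\frac{\alpha/52}{7\alpha}=\frac{363}{364}.
\]
Suppose that an algorithm is within a factor $\rho<\frac{364}{363}$ of $\opt$ whenever $\opt$ is large.
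By Lemma~\ref{lem:cover}, for large $n$ it covers at least $((4-\alpha)n/6-1)/\rho$ bins if $\tau\leq\alpha n$, and at most $(4-\beta)n/6$ bins if $\tau\geq\beta n$.
As $(4-\alpha)/\rho>4-\beta$, it distinguishes the two cases of Theorem~\ref{thm:vc} for all large $n$.
\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
	\item Our numbers have $O(n)$ bits, whereas those of \cite{Woe97,Ray24} have logarithmically many.
	This plays no role in the statement of Ray's theorem, but it matters in some applications \cite{BMST22}, and it is easily recovered.
	There are at most $M=(2m+1)^{20}$ nonzero integer vectors $(z_1,\dots,z_m)$ with $\sum_i|z_i|\leq20$.
	Choose $u_1,\dots,u_m\in\{1,\dots,M+1\}$ in order, so that $\sum_iz_iu_i\neq0$ for all of them.
	This can be done in polynomial time, since each vector forbids at most one value, at its last nonzero position.
	Now use $w(e_i)=u_i/(5M)$ in Section~\ref{sec:main}, which keeps $|w(a)|<1$.
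	For a set $S$ of five items, $w(S)$ is an integer combination of edge weights whose coefficients have total absolute value at most 20.
	So $w(S)=0$ still forces every coefficient to vanish, and the proof goes through.
	\item The constant $\frac{261}{260}$ remains far from the ratio $\frac43+\epsilon$ of \cite{KMS22}.
	By Lemma~\ref{lem:general}, any NP-hard gap for Vertex Cover in regular graphs of fixed degree translates directly into one for 2-Dimensional Vector Bin Packing.
\end{enumerate}

\end{document}
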